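# Convex Outcome Weighted Learning of Combination Therapies under Large Treatment Interactions

Claude

*Autonomous unpublished manuscript*

**Summary.** With $K$ treatments available, a patient can receive any of $2^K$ combinations. Liang, Ye and Fu showed that the outcome weighted Hamming loss, and its convex surrogates with $K$ outputs, are Fisher consistent when the interactions $r_a$ and single-treatment effects $T_k$ satisfy $2\max_a|r_a|<\min_k|T_k|$. Later guarantees for stronger interactions use a non-convex loss. In this paper, we replace $\min_k|T_k|$ by the sum of the $s+1$ smallest $|T_k|$, for any $s<K$, and keep convexity. The loss is smooth and strongly convex, and it has $K-1+\sum_{j\le s}\binom Kj$ outputs. For $s\le K-2$, no convex loss can save $K$ or more of them. When the effects $T_k$ may come from an arbitrary additive approximation, the optimal number of outputs has order $K^{\lfloor 3s/2\rfloor}$ for each fixed $s\ge1$. An excess risk bound is also given.

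## 1 Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. Outcome weighted learning [1] estimates such a rule by weighted classification. In chronic diseases such as type 2 diabetes, several drugs are often taken together, so the choice is among $2^K$ combinations. Liang, Ye and Fu [2] treat this as a multi-label problem. They prove that a convex loss with one output per drug finds the best combination if

$$2\max_a|r_a(X)|<\lambda\min_k|T_k(X)| \tag{1}$$

holds with $\lambda=1$. Here $T_k$ is the effect of drug $k$, and $r_a$ is the interaction in combination $a$.

With $\lambda=1$, however, interactions can never change the best decision. They must also shrink to zero wherever one drug's effect does. Xu et al. [3] remove the restriction by giving up convexity. A convex loss that is consistent without any restriction needs $2^K-1$ outputs [4]. To our knowledge, the range between $K$ and $2^K-1$ outputs has not been determined for condition (1).

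We determine it here. For $s=\lceil\lambda\rceil-1$ between $1$ and $K-2$, the least number of outputs of a consistent convex loss lies between

$$N_s=\sum_{j=0}^s\binom Kj\qquad\text{and}\qquad N_s+K-1 .$$

Thus every fixed interaction level can be handled with polynomially many outputs. For example, $2K$ outputs remove the factor 2 from the condition of [2], whereas $K$ outputs cannot handle any $\lambda>1$. The upper bound holds under a condition weaker than (1), which allows $s$ of the drugs to have no effect on their own.

Section 2 reviews the setting and earlier work. Sections 3 and 4 describe the loss and the decision rule. Section 5 states the theorems, Section 6 illustrates them, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Review

Let $X$ be the covariates, $A\in\mathcal A=\{-1,1\}^K$ the assigned combination, and $R\ge0$ the outcome. Assume $\pi_a=\Pr(A=a\mid X)>0$ for all $a$. Put $\mu_a=E[R\mid A=a,X]$ and $M=\sum_a\mu_a$, and assume $E[M]<\infty$. We usually suppress the dependence on $X$. A rule $D$ has risk

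$$\mathcal R(D)=E\Big[\frac R{\pi_A}I\{A\ne D(X)\}\Big]=E[M-\mu_{D(X)}].$$

It attains the minimum $\mathcal R^*$ exactly when $D(X)$ maximizes $\mu$ almost surely.

Write $\rho$ for Hamming distance and $B(\sigma,s)$ for the ball of radius $s$ about $\sigma$, which has $N_s$ elements. Let $\mathbf 1$ be the combination of all treatments, $e_k$ that of treatment $k$ alone, and $e_0$ that of none.

A *convex loss with $d$ outputs* is a finite function $L(z;X,A,R)\ge0$, convex in $z\in\mathbb R^d$, together with a decoder $\operatorname{dec}:\mathbb R^d\to\mathcal A$. It may depend on the propensities. For measurable $f$, let $\Phi(f)=E[L(f(X);X,A,R)]$. We use two notions of consistency.

- The loss is *Fisher consistent* if $\Phi$ has a minimizer and every minimizer satisfies $\mathcal R(\operatorname{dec}\circ f)=\mathcal R^*$.
- It is *risk consistent* if $\Phi(f_n)\to\inf\Phi$ implies $\mathcal R(\operatorname{dec}\circ f_n)\to\mathcal R^*$.

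The outcome weighted Hamming loss is minimized by the signs of $\Delta_k=\sum_aa_k\mu_a$. Theorem 1 of [2] gives Fisher consistency when these signs form the best combination. Theorem 2 of [2] shows that this happens when

$$\mu_a=m+\sum_{k:a_k=1}T_k+r_a \tag{2}$$

and (1) holds with $\lambda=1$. Theorem 3 of [2] transfers both results to convex surrogates.

Decomposition (2) has two readings, and we treat both. In [2], $T_k$ is described as the effect of treatment $k$ given alone. This means $m=\mu_{e_0}$ and $T_k=\mu_{e_k}-\mu_{e_0}$, and we call this decomposition *anchored*. The proof in [2] also works for a *free* decomposition, in which $m$ and $T$ are arbitrary and unknown. The free model is related to approximately modular set functions, studied in a query setting in [5].

Since [2], Xu et al. [3] have proved Fisher consistency under arbitrary interactions for a non-convex $\psi$-loss. Xu, Fu and Qu [6] model the treatment effects directly with a double encoder. For convex losses, Ramaswamy and Agarwal [4] and Finocchiaro, Frongillo and Waggoner [7] bound the number of outputs from below by subgradient arguments. Our Lemma 2 adapts their method. Nueve et al. [8] obtain low-dimensional convex losses under a low-noise condition. In the present setting, that condition requires one $\mu_a$ to exceed the sum of all the others.

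We therefore look for a family of losses with three properties:

1. Convexity for every observation.
2. Fisher consistency at any prescribed interaction level.
3. As few outputs as that level permits.

## 3 Method

In this section, the outputs are split into two blocks, $z=(u,w)$. The block $u$ selects a shortlist of combinations, and $w$ records how their mean outcomes differ. The same coordinates of $w$ serve every shortlist. Screening followed by refitting is a familiar two-stage idea. The difficulty is to do both in one jointly convex loss without the second block disturbing the shortlist.

### 3.1 Outcome weighted learning with a shortlist

Fix vectors $c_a\in\mathbb R^q$, codes $v_a\in[-1,1]^{N-1}$ and weights $\omega_a:\mathbb R^q\to[0,1]$. The shortlist at $u$ is $C(u)=\{a:\omega_a(u)>0\}$. We require the following.

- **(W1)** Each $\omega_a$ is twice continuously differentiable. Its first and second partial derivatives lie in $[-1,1]$ and vanish wherever $\omega_a$ does.
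- **(W2)** For every $u$, the codes $(v_a)_{a\in C(u)}$ are affinely independent. In particular, $|C(u)|\le N$.
- **(W3)** There are finitely many nonzero *test directions* $h\in\mathbb R^q$ such that $C(u)$ depends only on the values $\operatorname{sign}(h^\top u)\in\{-1,0,1\}$. Moreover, $h^\top\nabla\omega_a(u)=0$ whenever $h^\top u=0$.

Set $\delta=1/(20qN^2)$ and $\phi_a(u)=\omega_a(u)\sum_b\omega_b(u)(v_a-v_b)$. The proposed loss is $(R/\pi_A)\,\ell_A(u,w)$, where

$$\ell_a(u,w)=1+\|u-c_a\|^2+\|w\|^2-\delta\sum_{j=1}^{N-1}\phi_{aj}(u)\arctan w_j. \tag{3}$$

It has $q+N-1$ outputs.

### 3.2 The ball loss

Let $\psi(t)$ equal $0$ for $t\le0$, $(t-\sin t)/(2\pi)$ for $0\le t\le2\pi$, and $1$ for $t\ge2\pi$. This function is twice continuously differentiable and is positive exactly for $t>0$. The functions $\psi,\psi',\psi''$ take values in $[-1,1]$ and vanish for $t\le0$.

For $0\le s<K$, the *ball loss of radius $s$* is (3) with $q=K$, $N=N_s$,

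$$\omega_a(u)=\binom Ks^{-1}\sum_{|S|=K-s}\ \prod_{k\in S}\psi(a_ku_k),\qquad v_a=\Big(\prod_{k\in J}a_k\Big)_{1\le|J|\le s}.$$

Here $S$ and $J$ range over subsets of $\{1,\dots,K\}$. The shortlist is

$$C(u)=\{a:\ a_ku_k>0\text{ for at least }K-s\text{ indices }k\}. \tag{4}$$

Fix any scale $\kappa>0$. The *marginal* ball loss uses $c_a=\kappa a$. The *anchored* ball loss uses $c_{ak}=\kappa(I\{a=e_k\}-I\{a=e_0\})$.

For $s=0$ and $\kappa=1$, the marginal version is $\ell_a(u)=1+\sum_k(1-a_ku_k)^2$. Up to constants, this is the least squares Hamming surrogate of [2].

## 4 Algorithm

Any model $f=(u,w)$ can be fitted by minimizing the sample average of $(R_i/\pi_{A_i})\,\ell_{A_i}(f(X_i))$. For linear and kernel models this is a convex program. An output $(u,w)$ is decoded in three steps.

1. Compute $y_j(w)=2(w_j+w_j^3)/\delta$.
2. Find a least squares solution $(\theta_a)_{a\in C(u)}$ of $\sum_{a\in C(u)}\theta_a\phi_a(u)=y(w)$.
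3. Recommend the $a\in C(u)$ with the largest $\theta_a$, breaking ties in a fixed order.

If $C(u)$ is empty, recommend $e_0$. By Lemma 1, $\theta$ is unique up to an additive constant, so the decoder is well defined.

## 5 Theoretical result

We first extend the two Fisher consistency theorems of [2]. We then treat approximate minimizers and bound the number of outputs from below.

### 5.1 Fisher consistency

**Theorem 1 (Fisher consistency of the ball loss).** *Let $0\le s<K$. Suppose that, almost surely,*

$$\text{some maximizer }a^*\text{ of }\mu\text{ has }a_k^*\Delta_k>0\text{ for at least }K-s\text{ indices }k. \tag{5}$$

*Then the marginal ball loss of radius $s$, a convex loss with $K+N_s-1$ outputs, is Fisher consistent.*

Theorem 1 of [2] requires the Hamming rule to be right about every treatment. Condition (5) lets it be wrong about $s$ of them, and these may differ between patients.

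The next theorem is our main result. Let $|T|_{(1)}\le\dots\le|T|_{(K)}$ be the ordered absolute effects.

**Theorem 2 (Fisher consistency under large interactions).** *Let $0\le s<K$. Suppose that, almost surely, (2) holds with*

$$2\max_a|r_a|<|T|_{(1)}+\dots+|T|_{(s+1)}. \tag{6}$$

*(a) If the decomposition is anchored, the anchored ball loss of radius $s$, with $K+N_s-1$ outputs, is Fisher consistent.*

*(b) If the decomposition is free and $K>3s$, there is a Fisher consistent convex loss of the form (3) that depends only on $K$ and $s$. Its number of outputs is $K$ for $s=0$, $3K-1$ for $s=1$, and $2^s\binom K{s+1}+2N_{\lfloor3s/2\rfloor}-1$ for $s\ge2$.*

For $s=0$, (6) is the condition in Theorem 2 of [2]. In general, (1) implies (6) whenever $\lambda\le s+1$. The interactions may involve any number of treatments.

### 5.2 Consistency of approximate minimizers

**Theorem 3 (Excess risk).** *In the setting of Theorem 1, put $\Gamma=\Delta$. In the setting of Theorem 2(a), put $\Gamma=T$. For every measurable $f$,*

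$$\mathcal R(\operatorname{dec}\circ f)-\mathcal R^*\le510\,KN_s^4\sqrt{E[M]\,\{\Phi(f)-\inf\Phi\}}+E\big[M\,I\{\kappa\min_k|\Gamma_k|<8M\}\big].$$

*If $\min_k|\Gamma_k|>0$ almost surely, the loss is risk consistent for every $\kappa>0$.*

The last hypothesis is automatic for an anchored decomposition satisfying (1).

### 5.3 The optimal number of outputs

Let $\mathcal H_s\subset\mathbb R^{\mathcal A}$ be the set of vectors $\mu$ satisfying (5). Let $\mathcal I_\lambda$ and $\mathcal F_\lambda$ be the sets satisfying (1) for the anchored decomposition and for some free decomposition, respectively. For such a set $\mathcal C$, let $d(\mathcal C)$ be the least number of outputs of a convex loss that is Fisher consistent whenever $\mu\in\mathcal C$ almost surely. The decoder is arbitrary, and the loss need not be linear in $R$.

**Theorem 4 (Optimal number of outputs).**

*(a) If $K\ge11$ and $2\le s\le K-3$, then $d(\mathcal H_s)=K+N_s-1$.*

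*(b) If $0<\lambda\le1$, then $d(\mathcal I_\lambda)=d(\mathcal F_\lambda)=K$. If $s<\lambda\le s+1$ and $1\le s\le K-2$, then*

$$N_s\le d(\mathcal I_\lambda)\le N_s+K-1.$$

*(c) If $s<\lambda\le s+1$, $s\ge1$ and $K>3s$, then*

$$d(\mathcal F_\lambda)\ge\frac12\Big(\frac{\lambda-s}{\lambda+s}\Big)^2\binom K{\lfloor3s/2\rfloor}.$$

*Hence $d(\mathcal F_\lambda)=\Theta(K^{\lfloor3s/2\rfloor})$ as $K\to\infty$ with $\lambda$ fixed.*

*All the lower bounds also hold for risk consistent convex losses.*

Since $N_1=K+1$, for $K\ge3$ no convex loss with $K$ outputs tolerates any $\lambda>1$.

To accommodate more interaction, [2] suggests the $\tau$th order Hamming loss

$$1-\binom K\tau^{-1}\sum_{|S|=\tau}\ \prod_{k\in S}I\{A_k=D_k\}.$$

Measured by (1), this family gains nothing until it becomes the 0-1 loss at $\tau=K$.

**Proposition 5 (Higher order Hamming losses).** *Let $K\ge3$, $1\le\tau<K$ and $\lambda>1$. For some distribution with $\mu\in\mathcal I_\lambda$, the outcome weighted $\tau$th order Hamming risk has a minimizer that is not an optimal rule.*

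## 6 Numerical illustration

Let $K=3$, $m=0$ and $T=(4,4,4)$. Give the pair $\{1,2\}$ interaction $3$, the triple interaction $-3$, and all other combinations interaction $0$. Then $\Delta=(16,16,10)$, so the Hamming rule prescribes all three drugs, with mean outcome 9. The best choice is the pair $\{1,2\}$, with mean outcome 11. Condition (6) holds with $s=1$ because $6<8$, so the anchored ball loss of radius 1 finds this pair.

For $K=20$ and anchored effects, the bounds are as follows. The last row is from [4].

| Interaction level | Outputs necessary | Outputs sufficient |
|---|---|---|
| $\lambda=1$ | 20 | 20 |
| $\lambda=2$ | 21 | 40 |
| $\lambda=3$ | 211 | 230 |
| $\lambda=4$ | 1,351 | 1,370 |
| unrestricted | 1,048,575 | 1,048,575 |

## 7 Conclusions and discussions

Convex outcome weighted learning remains Fisher consistent at every fixed interaction level with polynomially many outputs. The degree of the polynomial is now known for both readings of model (2). For anchored effects, the exact value within an additive gap of $K-1$ remains open.

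These results concern population risks and numbers of outputs, and they do not imply small sample sizes. For $K\ge3$ and $\lambda>1$, two members of $\mathcal I_\lambda$ with no common best combination can differ in only one $\mu_a$. To see this, perturb $\mu_{\mathbf 1}$ in either direction in example (13) below, with $s=1$. Under uniform allocation, any method then needs of order $2^K$ patients to tell them apart. In Theorem 3, a corresponding cost enters through $M$, which is a sum over all combinations. Designs that concentrate on the shortlist are a natural next step. We have not optimized $\delta$ or evaluated the losses on data.

## Appendix A. Proof of Theorems

Points with $M=0$ contribute to neither $\mathcal R$ nor the risk of (3), and we ignore them. Write $p=\mu/M$, $\bar c=\sum_ap_ac_a$ and $F_p=\sum_ap_a\ell_a$. Then $\Phi(f)=E[M\,F_p(f(X))]$.

**Lemma 1.** *Assume (W1)–(W3).*

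*(i) We have $\ell_a\ge0$ and $\nabla^2\ell_a\succeq I$. The vector $\theta$ in the decoder is unique up to an additive constant.*

*(ii) The unique minimizer $z^*=(u^*,w^*)$ of $F_p$ satisfies $y(w^*)=\sum_ap_a\phi_a(u^*)$. Also, $\operatorname{sign}(h^\top u^*)=\operatorname{sign}(h^\top\bar c)$ for every test direction $h$.*

*(iii) The loss is Fisher consistent if $C(\bar c)$ almost surely contains a maximizer of $\mu$.*

*Proof.* (i) By (W1) and (W2), at most $N$ indices $b$ contribute to $\phi_a$ and its first two derivatives at any point. Hence $\phi_{aj}$, its first partials and its second partials are bounded in absolute value by $2N$, $4N$ and $8N$.

Let $G_a=\sum_j\phi_{aj}(u)\arctan w_j$. Then $|G_a|\le\pi N^2<1/\delta$, so $\ell_a\ge0$. In the Hessian of $G_a$, a row indexed by $u$ has absolute sum at most $4\pi qN^2+4N^2$. A row indexed by $w$ has absolute sum at most $4qN+2N$. Both are below $1/\delta$, so $\nabla^2\ell_a=2I-\delta\nabla^2G_a\succeq I$.

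For nonempty $C(u)$, put $\Omega=\sum_a\omega_a(u)$ and $\bar\theta=\sum_{a\in C(u)}\omega_a(u)\theta_a/\Omega$. Then

$$\sum_{a\in C(u)}\theta_a\phi_a(u)=\sum_{a\in C(u)}\Omega\,\omega_a(u)(\theta_a-\bar\theta)\,v_a. \tag{7}$$

The coefficients on the right sum to zero. By (W2), the expression vanishes exactly when $\theta$ is constant.

(ii) Strong convexity gives existence and uniqueness. The equation $\nabla_wF_p(z^*)=0$ is the stated identity for $y(w^*)$.

Write $u^*=u^0+t^*h$ with $h^\top u^0=0$. The function $g(t)=F_p(u^0+th,w^*)$ is strictly convex and is minimized at $t^*$. By (W3), $h^\top\nabla\phi_{aj}(u^0)=0$, so $g'(0)=-2h^\top\bar c$. Therefore $t^*$ has the sign of $h^\top\bar c$, including when that sign is zero.

(iii) By (ii) and (W3), $C(u^*)=C(\bar c)$. Since $\phi_a(u^*)=0$ off this set, $\theta=p$ solves the decoder's equation at $z^*$. So $\operatorname{dec}(z^*)$ maximizes $p$ over $C(\bar c)$.

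Strong convexity gives $\|z^*(p')-z^*(p)\|\le\|\nabla F_{p'}(z^*(p))\|$, so $z^*$ is continuous in $p$. Thus $f^*(X)=z^*(p(X))$ is measurable, $\Phi(f^*)\le\Phi(0)<\infty$, and

$$\Phi(f)-\Phi(f^*)\ge\tfrac12E\big[M\|f(X)-f^*(X)\|^2\big]. \tag{8}$$

Hence $f^*$ is a minimizer, and every minimizer equals it almost surely on $\{M>0\}$. ∎

**Proof of Theorem 1.** Condition (W1) follows from the properties of $\psi$. Indeed, if $\omega_a(u)=0$, every product in $\omega_a$ has a factor at which $\psi=\psi'=\psi''=0$. Condition (W3) holds with the coordinate directions, by (4) and $\psi'(0)=0$.

For (W2), choose $\sigma\in\mathcal A$ with $\sigma_ku_k\ge0$ for all $k$, so that $C(u)\subseteq B(\sigma,s)$. We use the standard interpolation on a Hamming ball by Möbius inversion. For $a\in B(\sigma,s)$, let $J_a=\{k:a_k\ne\sigma_k\}$ and

$$P_a(b)=\sum_{J\supseteq J_a,\ |J|\le s}(-1)^{|J\setminus J_a|}\prod_{k\in J}\frac{1-\sigma_kb_k}2 .$$

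For $b\in B(\sigma,s)$, only the sets with $J_a\subseteq J\subseteq J_b$ contribute, so $P_a(b)=I\{a=b\}$. The multilinear polynomial $P_a$ has degree at most $s$, and its absolute coefficients sum to at most $N_s$. Now take numbers $\beta_b$ on the ball with $\sum_b\beta_b=0$. The constant term of $P_a$ cancels in $\sum_b\beta_bP_a(b)$, which gives

$$|\beta_a|=\Big|\sum_b\beta_bP_a(b)\Big|\le N_s\Big\|\sum_b\beta_bv_b\Big\|_\infty. \tag{9}$$

This proves (W2).

For the marginal loss, $\bar c=\kappa\Delta/M$. By (4) and (5), $a^*\in C(\bar c)$, and Lemma 1 applies. ∎

**Proof of Theorem 2.** Choose $\sigma\in\mathcal A$ with $\sigma_kT_k=|T_k|$, and let $a^*$ maximize $\mu$. The inequality $\mu_{a^*}\ge\mu_\sigma$ gives

$$\sum_{k:\,a_k^*T_k\le0}|T_k|\le r_{a^*}-r_\sigma\le2\max_a|r_a|.$$

By (6), the sum has at most $s$ terms. Thus

$$|\{k:a_k^*T_k\le0\}|\le s,\qquad\text{and so}\qquad\rho(a^*,\sigma)\le s. \tag{10}$$

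(a) Conditions (W1)–(W3) were checked above, and now $\bar c=\kappa T/M$. By (4) and (10), $a^*\in C(\bar c)$. Apply Lemma 1.

(b) Let $|S|=s+1$. Pair each $a$ satisfying $a_S=\sigma_S$ with the combination obtained by flipping its coordinates in $S$. This gives

$$\sum_{a:\,a_S=\sigma_S}\mu_a-\sum_{a:\,a_S=-\sigma_S}\mu_a\ge2^{K-s-1}\Big(\sum_{k\in S}|T_k|-2\max_a|r_a|\Big)>0. \tag{11}$$

*Case $s=0$.* Here (10) and (11) say that $a^*=\sigma$ and $\sigma_k\Delta_k>0$ for all $k$, as in [2]. Theorem 1 applies.

*Case $s\ge2$.* For every $S$ of size $s+1$ and every pair $\pm\zeta\in\{-1,1\}^S$, take one coordinate $u_{S,\zeta}$, with the convention $u_{S,-\zeta}=-u_{S,\zeta}$. Thus $q=2^s\binom K{s+1}$. Put

$$(c_a)_{S,\zeta}=I\{a_S=\zeta\}-I\{a_S=-\zeta\},\qquad g_b(u)=\prod_{|S|=s+1}\psi(u_{S,b_S}),\qquad\omega_a=\gamma\sum_{b\in B(a,s)}g_b .$$

For a small enough constant $\gamma>0$, we have $\omega_a\le1$ and (W1) holds as before. Condition (W3) holds with the coordinate directions.

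Suppose $g_b(u)>0$ and $g_{b'}(u)>0$. Then $\rho(b,b')\le s$, since otherwise $b_S=-b'_S$ for some $S$ and $u_{S,b_S}$ would be both positive and negative. Therefore $C(u)$ has diameter at most $3s$.

Kleitman's theorem [9] states that a subset of $\{-1,1\}^K$ of diameter at most $2t<K$ has at most $N_t$ elements. Split $C(u)$ by the parity of the number of entries equal to 1. Distances within each part are even, so each part has diameter at most $2\lfloor3s/2\rfloor$. Hence $|C(u)|\le N:=2N_{\lfloor3s/2\rfloor}$.

Take $v_a=(t_a,t_a^2,\dots,t_a^{N-1})$ with distinct $t_a\in[-1,1]$. The Vandermonde determinant gives (W2). By (11), $g_\sigma(\bar c)>0$, and then (10) gives $a^*\in C(\bar c)$. Lemma 1 applies.

*Case $s=1$.* Take $q=K$ and $c_a=a$. For $S=\{k,l\}$, let $u_{S,\zeta}$ denote the linear form $(\zeta_ku_k+\zeta_lu_l)/2$. Define $g_b$, $\omega_a$ and $v_a$ as above. The formula for $(c_a)_{S,\zeta}$ remains true, so again $a^*\in C(\bar c)$.

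The points $b$ with $g_b(u)>0$ are pairwise adjacent, so there are at most two of them. Two adjacent balls of radius 1 cover $2K$ points, so we may take $N=2K$.

It remains to check (W3). The test directions are the normals to the hyperplanes $u_k=\pm u_l$, and their signs determine $C(u)$. Fix $b$. On the hyperplane $b_ku_k=-b_lu_l$, the function $g_b$ vanishes together with its gradient. Reflection in the hyperplane $b_ku_k=b_lu_l$ exchanges $b_ku_k$ and $b_lu_l$ and leaves $g_b$ unchanged. So the normal derivative vanishes there too. Lemma 1 applies with $q+N-1=3K-1$. ∎

**Proof of Theorem 3.** In both settings, $\bar c=\kappa\Gamma/M$. Put $N=N_s$ and $\operatorname{reg}(z)=\max_ap_a-p_{\operatorname{dec}(z)}\le1$. The excess risk is $E[M\operatorname{reg}(f(X))]$.

Fix a point at which no $\Gamma_k$ vanishes, and let $\sigma=\operatorname{sign}\Gamma$. By Lemma 1(ii), $C(u)=B(\sigma,s)$ for $z$ near $z^*$. This ball contains a maximizer of $p$. Under the normalization $\theta_\sigma=0$, the map (7) is injective between spaces of dimension $N-1$. So near $z^*$ the decoder's equation has an exact solution that is continuous in $z$. At $z^*$ it equals $p-p_\sigma$. Consequently $\operatorname{reg}=0$ on a neighborhood of $z^*$.

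Suppose $\Phi(f_n)\to\inf\Phi$. By (8), every subsequence has a further subsequence converging to $f^*$ almost surely on $\{M>0\}$. If no $\Gamma_k$ vanishes almost surely, dominated convergence along that subsequence gives risk consistency.

For the bound, fix a point with $\min_k|\bar c_k|\ge8>2\pi+1$. If $\|u-\bar c\|<1$, then $\psi(a_ku_k)=I\{a_k=\sigma_k\}$. On this set, each $\phi_a$ is constant, $\Omega\ge\omega_\sigma=1$, and $\omega_a\ge1/N$ for $a\in B(\sigma,s)$. The stationarity equations therefore give $u^*=\bar c$. They also give $|w_j^*|\le\delta N\le1/20$.

Let $\|z-z^*\|<1$. The mean value theorem gives $\|y(w)-y(w^*)\|_\infty\le9\delta^{-1}\|z-z^*\|$. Let $\theta$ solve the decoder's equation at $z$, and put $\xi=\theta-p$ on $B(\sigma,s)$. Then $\sum_a\xi_a\phi_a(u)=y(w)-y(w^*)$. By (7) and (9),

$$|\xi_a-\bar\xi|\le9N^2\delta^{-1}\|z-z^*\|.$$

Since the decoder maximizes $p+\xi$, it follows that

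$$\operatorname{reg}(z)\le18N^2\delta^{-1}\|z-z^*\|=360KN^4\|z-z^*\|.$$

This is also true, trivially, when $\|z-z^*\|\ge1$. At points with $\min_k|\bar c_k|<8$, use $\operatorname{reg}\le1$. Multiply by $M$ and take expectations. The Cauchy–Schwarz inequality, (8) and $360\sqrt2<510$ finish the proof. ∎

For the lower bounds, we need the subgradient argument of [4, 7], extended to unbounded directions.

**Lemma 2.** *Let $\mathcal C$ be $\mathcal H_s$, $\mathcal I_\lambda$ or $\mathcal F_\lambda$. Suppose a convex loss with $d$ outputs is Fisher consistent on $\mathcal C$, or risk consistent on $\mathcal C$. For each interior point $\mu$ of $\mathcal C$, there are $\hat a\in\mathcal A$ and a subspace $V\subseteq\mathbb R^{\mathcal A}$ of codimension at most $d$ such that:*

*(i) $\hat a$ maximizes every $\mu'\in\mu+V$ that is interior to $\mathcal C$;*

*(ii) every $v\in V$ is constant on the set of maximizers of $\mu$.*

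*Proof.* Take $X$ constant, $A$ uniform, and $R\in\{0,1\}$ with mean vector $\nu\in\mathcal C\cap(0,1)^{\mathcal A}$. The risk is

$$\Phi_\nu(z)=\sum_a\{\nu_aL_{a1}(z)+(1-\nu_a)L_{a0}(z)\},$$

where $L_{ar}(z)=2^{-K}L(z;X,a,r)$. We first find a subspace $V_\nu$ of codimension at most $d$ such that all vectors in $(\nu+V_\nu)\cap\mathcal C\cap(0,1)^{\mathcal A}$ have a common maximizer.

Under Fisher consistency, let $z$ minimize $\Phi_\nu$. There are subgradients $g_{ar}$ of $L_{ar}$ at $z$ with $\sum_a\{\nu_ag_{a1}+(1-\nu_a)g_{a0}\}=0$. Put $V_\nu=\{v:\sum_av_a(g_{a1}-g_{a0})=0\}$. Then $z$ minimizes $\Phi_{\nu'}$ for every $\nu'\in(\nu+V_\nu)\cap(0,1)^{\mathcal A}$. So $\operatorname{dec}(z)$ is the common maximizer.

Under risk consistency, let $z_n$ minimize $\Phi_\nu$ within $1/n$. We use the sum rule for finite convex functions [10, Chapter XI]: an $\varepsilon$-subgradient of a sum is a sum of $\varepsilon_i$-subgradients of its terms, with $\sum_i\varepsilon_i\le\varepsilon$. It yields $o(1)$-subgradients $g_{ar}^n$ of $L_{ar}$ at $z_n$ that satisfy the same zero-sum equation. Let $\Pi_n$ be the orthogonal projection onto the subspace they define as above. Pass to a subsequence along which $\Pi_n\to\Pi$ and $\operatorname{dec}(z_n)$ is constant. Let $V_\nu$ be the range of $\Pi$.

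For $v\in V_\nu$ with $\nu'=\nu+v\in(0,1)^{\mathcal A}$, put $\nu_n'=\nu+\Pi_nv$. Then $\nu_n'\to\nu'$, and $z_n$ minimizes $\Phi_{\nu_n'}$ within $o(1)$. Because $L\ge0$, we have $\Phi_{\nu_n'}=(1+o(1))\Phi_{\nu'}$ uniformly in $z$. So $z_n$ is a minimizing sequence for $\Phi_{\nu'}$, and $\operatorname{dec}(z_n)$ is the common maximizer.

The set $\mathcal C$ is invariant under adding constants and under positive scaling. Apply the preceding step to $\nu=\frac12+\mu/n$ for large $n$. Along a subsequence, the common maximizer is a fixed $\hat a$, and the projections $Q_n$ onto the subspaces converge to a projection. Let $V$ be its range, which has codimension at most $d$.

Suppose $v\in V$ and $\mu+v$ is interior to $\mathcal C$. For large $n$, the vector $\frac12+(\mu+Q_nv)/n$ lies in $\mathcal C\cap(0,1)^{\mathcal A}$. Hence $\hat a$ maximizes $\mu+Q_nv$, and taking the limit proves (i). Applying (i) to $\mu$ and to $\mu\pm\varepsilon v$ for small $\varepsilon$ proves (ii). ∎

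We also use a standard trace estimate. Let $\iota_b\in\mathbb R^{\mathcal A}$ be the indicator of $b$. Suppose $V$ has codimension at most $d$ in a subspace $W$ that contains $\iota_b$ for all $b\in Z$. The projection onto $W\cap V^\perp$ has trace at most $d$, so

$$\min_{b\in Z}\operatorname{dist}(\iota_b,V)^2\le d/|Z|. \tag{12}$$

Write $\operatorname{osc}(\xi)=\max_a\xi_a-\min_a\xi_a$, and note that $\operatorname{osc}(\xi)\le\sqrt2\|\xi\|$.

**Proof of Theorem 4.** Theorems 1 and 2 give all the upper bounds. For the lower bounds, consider a consistent convex loss with $d$ outputs. Let $B=B(\mathbf 1,s)$, and let $W$ be the space of vectors that are constant on $B$. It has codimension $N_s-1$.

(a) A vector is interior to $\mathcal H_s$ if its contrasts $\Delta_k$ are nonzero and all its maximizers lie in $B(\operatorname{sign}\Delta,s)$. Take $\mu$ to be the indicator of $B$. Its contrasts are $\sum_{a\in B}a_k=\binom{K-1}s>0$, so it is interior. Lemma 2 gives $\hat a\in B$ and $V\subseteq W$.

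Suppose $d\le K+N_s-2$, so that $V$ has codimension at most $K-1$ in $W$. The vectors $\iota_{e_k}-\iota_{e_0}$ lie in $W$, and the linear map $\Delta$ sends them to a basis of $\mathbb R^K$. Hence some $v\in V$ has $\Delta(v)\ne0$. Choose $t$ so that $\Delta(\mu+tv)$ has no zero entry and has sign vector $\sigma\ne\mathbf 1$.

Put $Z=B(\sigma,s)\setminus B$. For an index $k$ with $\sigma_k=-1$,

$$2\binom{K-1}s=\sum_{a\in B}a_k-\sum_{a\in B(\sigma,s)}a_k\le|B\,\triangle\,B(\sigma,s)|=2|Z|.$$

Thus $|Z|\ge\binom{K-1}2\ge4K$.

The space $V\cap\ker\Delta$ has codimension at most $2K-1$ in $W$. By (12), it contains a vector $v'$ with $\|v'-\iota_b\|^2<1/2$ for some $b\in Z$. Then $\operatorname{osc}(v'-\iota_b)<1$, so $b$ is the unique maximizer of $v'$. For large $t'$, the vector $\mu+tv+t'v'$ has unique maximizer $b$, and its contrasts still have signs $\sigma$. It is therefore interior to $\mathcal H_s$. Since $b\ne\hat a$, this contradicts Lemma 2.

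(b) The set $\mathcal I_\lambda$ is open and is contained in $\mathcal F_\lambda$. First take $m=0$, $T=\mathbf 1$ and $r=0$, so that $\hat a=\mathbf 1$. If $d<K$, then $V$ contains a nonzero vector of the form $a\mapsto\sum_{k:a_k=1}T_k'$. For a suitable $t$, the effects $\mathbf 1+tT'$ are all nonzero and at least one is negative. The resulting additive vector lies in $\mathcal I_\lambda$ and is not maximized at $\mathbf 1$. This contradiction gives $d\ge K$.

Now let $\lambda>s$ and $1\le s\le K-2$. Take

$$m=0,\qquad T=\mathbf 1,\qquad r_a=\{\rho(a,\mathbf 1)-s/2\}\,I\{a\in B\}. \tag{13}$$

This decomposition is anchored because $e_0,e_1,\dots,e_K\notin B$. Also $2\max_a|r_a|=s<\lambda$. The vector $\mu$ equals $K-s/2$ on $B$ and is at most $K-s-1$ elsewhere. Hence $\hat a\in B$ and $V\subseteq W$.

If $d\le N_s-1$, then $V=W$, and so $-\mu\in\mu+V$. But $-\mu$ belongs to $\mathcal I_\lambda$, and its unique maximizer is $e_0\notin B$. Thus $d\ge N_s$.

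(c) A vector $\mu'$ is interior to $\mathcal F_\lambda$ whenever

$$\operatorname{osc}\{\mu'+\rho(\cdot,\sigma)\}<\lambda\quad\text{for some }\sigma\in\mathcal A. \tag{14}$$

Indeed, $-\rho(a,\sigma)$ equals $\sum_{k:a_k=1}\sigma_k$ up to a constant. We may therefore take $T=\sigma$ and choose $m$ to center the remainder.

Put $j=\lfloor s/2\rfloor$ and $\mu_a=-\max\{\rho(a,\mathbf 1)-j,0\}$. This vector satisfies (14) with $\sigma=\mathbf 1$. Lemma 2 gives $V$ and $\hat a\in B(\mathbf 1,j)$. Let $Z=\{b:\rho(b,\mathbf 1)=s+j\}$ and $\eta=(\lambda-s)/2$, and note that $s+j=\lfloor3s/2\rfloor$.

If the claimed bound fails, then $d<\frac12\{\eta/(s+\eta)\}^2|Z|$. By (12) in the whole space, there are $b\in Z$ and $\xi$ with $(s+\eta)\iota_b+\xi\in V$ and $\operatorname{osc}(\xi)<\eta$. Put

$$\mu'=\mu+(s+\eta)\iota_b+\xi .$$

Since $\mu_b=-s$ and $\mu\le0$, the unique maximizer of $\mu'$ is $b\ne\hat a$.

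Choose $\sigma$ with $\rho(\mathbf 1,\sigma)=j$ and $\rho(\sigma,b)=s$. If $\rho(a,\mathbf 1)\le j$, then $\mu_a+\rho(a,\sigma)=\rho(a,\sigma)$. Otherwise it equals $j+\rho(a,\sigma)-\rho(a,\mathbf 1)$. By the triangle inequality, it lies in $[0,2j]\subseteq[0,s]$ in both cases, and it is $0$ at $a=b$. Hence

$$\operatorname{osc}\{\mu'+\rho(\cdot,\sigma)\}<s+2\eta=\lambda .$$

So $\mu'$ is interior to $\mathcal F_\lambda$, contradicting Lemma 2.

The order of growth now follows from Theorem 2(b), since $s+1\le\lfloor3s/2\rfloor$ for $s\ge2$. ∎

**Proof of Proposition 5.** For fixed $D$, the $\tau$th order Hamming loss is a polynomial in $a$ of degree at most $\tau<K$. It is therefore orthogonal to $\chi_a=\prod_ka_k$.

Take $X$ constant, and let $\mu$ be as in (13) with $s=1$ but with $m=1$. For small $\varepsilon>0$, both $\mu+\varepsilon\chi$ and $\mu-\varepsilon\chi$ are positive and lie in $\mathcal I_\lambda$. They give the same $\tau$th order Hamming risk for every $D$, and hence the same minimizers. The first vector is maximized only at $\mathbf 1$, and the second only at the neighbors of $\mathbf 1$. Any common minimizer of that risk is therefore suboptimal for at least one of them. ∎
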